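\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\noindent\textbf{Proof:}\ }{\hspace*{\fill}$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Robust approximate symbolic models without an input margin:\\ an exact criterion for orbitally stabilizable control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Dimarogonas proved that an uncertain continuous-time system robustly approximately simulates its state-space abstraction when a Lyapunov function and an admissible control interface exist. For bounded inputs, they obtain admissibility by withholding part of the input set from the abstraction. We determine when the relation holds, including the case where nothing is withheld. We consider time-invariant control-affine systems with compact convex input sets and additive disturbances. Abstract trajectories stay in a compact workspace and are known in advance, and precision is measured on the state. Firstly, under an orbital stabilizability assumption, the relation holds at every precision if and only if the undisturbed system can both gain and lose time arbitrarily close to each abstract path. The same condition characterizes the existence of finite, sound and complete symbolic models. Then, for $C^2$ systems without bounded abnormal extremals, we bound the largest tolerable disturbance from both sides, whatever its rate of decay with the precision $\eps$. For smooth fully actuated systems whose input ball dominates the drift, it is at least of order $\eps^2$ if every trapped geodesic has a conjugate point, and at most of order $\eps^3$ otherwise. Both exponents are attained.
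\end{abstract}

\section{Introduction}

A symbolic model reduces control under logical specifications to a problem on a graph. It should be sound, so that the concrete system can reproduce its behaviors, and complete, so that no behavior of the nominal system is lost. Under incremental stability, approximate bisimulation provides both properties \cite{GP07,GPT10}. Without stability, sound models are obtained by over-approximation \cite{RWR17,ZPMT12}. Completeness is then available up to a perturbation of the system \cite{Liu17}, and Liu \cite{Liu21} removes this gap when the system is locally controllable around a trajectory that realizes the specification.

Another approach lets feedback supply the missing stability \cite{GP09,Tab08}. Yu and Dimarogonas \cite{YD21} developed it for uncertain systems, with closeness required at all times. Their main result \cite[Theorem 3.2]{YD21} derives robust approximate simulation from a Lyapunov function and an admissible interface. The condition is only sufficient. Moreover, when the input set $U$ is bounded, their construction restricts the abstraction to a smaller set $U'$ and reserves the margin for feedback, so that motions which need the full input are lost. Recent work on hierarchical control makes related assumptions. The nonlinear design in \cite{NGS26} assumes that all trajectories can be asymptotically stabilized, and the linear design in \cite{HLAZZ26} reserves part of the input for the feedback term.

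This paper replaces the sufficient condition by an exact one. We treat time-invariant control-affine systems on a compact workspace, with arbitrary compact convex sets $U'\subseteq U$. The contributions are the following.
\begin{itemize}
\item[i)] We use a stability notion, orbital controlled stability, in which the concrete system may converge to the abstract trajectory with a small delay. It follows from a uniform version of the Lyapunov hypothesis of \cite{YD21}. It also holds with $U'=U$ under small-time local controllability, or if the system is $C^2$ and has no bounded abnormal extremal (Theorem \ref{thm:ocs}).
\item[ii)] Under this notion, robust approximate simulation holds at every precision if and only if no abstract trajectory is rigid, that is, unable to be sped up or unable to be slowed down within some neighborhood of its path. This open-loop and disturbance-free condition is also equivalent to the existence of finite, sound and complete models (Theorem \ref{thm:main}).
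\item[iii)] For $C^2$ systems without bounded abnormal extremals, the largest tolerable disturbance, capped at $\eps$, is $\eps/(1+\cT)$ up to constant factors in the disturbance and in the precision. Here $\cT$ is the time needed to gain or lose a delay of order $\eps$ (Theorem \ref{thm:rate}). For a class of fully actuated systems, conjugate points decide between the orders $\eps^2$ and at most $\eps^3$ (Theorem \ref{thm:conj}).
\end{itemize}

Separating a path from its timing is a classical idea in path following \cite{DN90,HH95}. What we characterize is when the timing can afterwards be recovered. Infinite geodesics and unshortenable loops are known to govern pursuit at equal speeds \cite{BBK14}, and a threshold for H\"older exponents occurs in shadowing theory \cite{Tik15}. Lemma \ref{lem:orb} adapts known duality arguments, namely stabilization by first approximation \cite{Smi02} and the observability inequality of \cite{TWX20}. We impose this first-order condition on abnormal extremals only. The other extremals may be degenerate to any order, and the disturbance tolerance need not be linear in the precision.

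In two respects \cite{YD21} is not superseded. It allows time-varying non-affine dynamics on an unbounded domain, and its interface is memoryless. Our controllers use the abstract trajectory in advance, as the simulation relation of \cite{YD21} permits.

Section 2 fixes the setting. Section 3 contains the stability notion and the main theorems, and Section 4 treats fully actuated systems. Three examples are worked out in Section 5, followed by conclusions in Section 6.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum norm, $\B$ for the closed unit ball, and $X_\rho:=X+\rho\B$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{YD21}. Subscripts $t,x,p,\xi$ on functions denote partial derivatives. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the trajectories or on the small parameters. The notation $a\asymp b$ means $cb\le a\le Cb$ for all small $\eps$. A \emph{clock} is a continuous strictly increasing function $\theta$ with $\theta(0)=0$, and $\theta(t)-t$ is its \emph{delay}.

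\subsection{System properties}

The concrete system is
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x,u)+w,\qquad f(x,u)=f_0(x)+g(x)u,
\end{equation}
with $x\in\R^n$ and measurable signals $u,w$. The input takes values in a compact convex set $U\subset\R^m$. A compact workspace $X\subset\R^n$ is given. We assume that $f_0$ and $g$ are bounded and Lipschitz, and fix $M\ge1$ and $L$ such that $f(\cdot,u)$ is bounded by $M$ and $L$-Lipschitz for all $u\in U$. Only a neighborhood of $X$ matters, so locally Lipschitz fields are covered by a cut-off. A \emph{trajectory} always means a solution of (\ref{sys}) with $w=0$ and input in $U$.

A \emph{strategy} is a map from disturbance signals to $U$-valued input signals such that, for every $t$, disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t]$.

\begin{definition}
A signal $\zeta:[0,\infty)\to\R^n$ is \emph{$(\eps,\delta)$-trackable from $x_0$} if there is a strategy under which the solution of (\ref{sys}) with $x(0)=x_0$ satisfies $\|x(t)-\zeta(t)\|\le\eps$ for all $t\ge0$ whenever $\|w\|_\infty\le\delta$.
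\end{definition}

Let $H(x,p):=\max_{u\in U}p^Tf(x,u)$. An \emph{adjoint} along a trajectory $z$ with input $v$ is a solution of $\dot p=-f_x(z,v)^Tp$. An \emph{abnormal extremal} is a trajectory with a nonzero adjoint such that $p^Tf(z,v)=H(z,p)=0$ almost everywhere. The next two assumptions are used only where stated.

\begin{assumption}\label{as:c}
There are $\rho>0$ and $\omega\in\mathcal K_\infty$ such that, for all $x,x'\in X_\rho$ with $\|x-x'\|\le\rho$, some trajectory goes from $x$ to $x'$ in time at most $\omega(\|x-x'\|)$.
\end{assumption}

\begin{assumption}\label{as:n}
The fields $f_0,g$ are $C^2$ near $X$, and no abnormal extremal on $[0,\infty)$ stays in $X$ with a bounded adjoint.
\end{assumption}

Assumption \ref{as:c} holds for smooth driftless bracket-generating systems with $0\in\operatorname{int}U$, by the ball-box theorem \cite{Mon02}. Assumption \ref{as:n} allows drift and underactuation.

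\begin{lemma}\label{lem:cpt}
Consider a control-affine system with continuous fields and a compact convex input set. Every sequence of solutions that is uniformly bounded on compact time intervals has a subsequence converging locally uniformly to a solution, with the inputs converging weakly$^*$.
\end{lemma}

\begin{pf}
Apply the Arzel\`a--Ascoli and Banach--Alaoglu theorems. The limit input is admissible by convexity, and the integral equation passes to the limit because it is affine in the input.
\end{pf}

\section{Main results}

\subsection{Orbital controlled stability}

Let $Q_\eta$ map a point to a nearest point of the lattice $(2\eta/\sqrt n)\mathbb Z^n$, so that $\|Q_\eta(x)-x\|\le\eta$. Fix a compact convex set $U'\subseteq U$. The abstract system of \cite{YD21}, restricted to the workspace, is
\begin{equation*}
\Sigma':\quad \dot z=f(z,v),\qquad v(t)\in U',\quad z(t)\in X,\qquad\text{with output }Q_\eta(z(t)).
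\end{equation*}
Its solutions $z$ on $[0,\infty)$ are called \emph{rays}, and we assume that one exists. Rays are $M$-Lipschitz, and $z(s+\cdot)$ is a ray whenever $z$ is. By Lemma \ref{lem:cpt}, the set of rays is compact for locally uniform convergence.

\begin{definition}\label{def:ocs}
The pair $(\Sigma,\Sigma')$ is \emph{orbitally controlled stable (OCS)} if there are $r_0>0$ and $\beta\in\mathcal{KL}$ with the following property. For every ray $z$ and every $x_0$ with $r:=\|x_0-z(0)\|\le r_0$, there are a trajectory $y$ from $x_0$ and a clock $\theta$ such that
\begin{equation*}
\|y(\theta(t))-z(t)\|\le\beta(r,t),\qquad|\theta(t)-t|\le\beta(r,0),\qquad\forall t\ge0.
\end{equation*}
\end{definition}

The delay need not vanish. Under a persistent disturbance it may accumulate, as the second estimate of the next lemma reflects.

\begin{lemma}\label{lem:orb}
Suppose Assumption \ref{as:n} holds. There are $\rho,\mu>0$ and $C_0\ge1$ with the following property. Let $z$ be a trajectory in $X_\rho$, defined on $I=[0,b]$ or $I=[0,\infty)$. Let $r:=\|x_0-z(0)\|\le\rho$ and $0\le\delta\le\rho$. Then there is a strategy which, for every $\|w\|_\infty\le\delta$, also generates a clock $\theta$ causally, such that the solution from $x_0$ satisfies
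\begin{equation}\label{orb}
\|x(\theta(t))-z(t)\|\le C_0(e^{-\mu t}r+\delta),\qquad|\theta(t)-t|\le C_0(r+\delta t),\qquad\forall t\in I.
\end{equation}
\end{lemma}

\begin{pf}
We treat the rate of the clock as an extra input. Put $G:=[f_0\ \ g]$ and
$\tilde U:=\{(a,au):\frac12\le a\le\frac32,\ u\in U\}$, a compact convex set. For a trajectory $z$ with input $v$ and an adjoint $p$, set $\bar\nu:=(1,v)$ and
\begin{equation*}
\Delta:=\max_{\nu\in\tilde U}p^TG(z)(\nu-\bar\nu)=H(z,p)-p^Tf(z,v)+\tfrac12|H(z,p)|\ge0.
\end{equation*}
For $p\ne0$, $\Delta$ vanishes almost everywhere exactly along abnormal extremals. Since $\Delta$ is affine in $v$, its integrals pass to the limit when Lemma \ref{lem:cpt} is applied to $(z,p)$.

We first show that there are $S,\kappa,\rho>0$ such that
\begin{equation}\label{obs}
\|p(0)\|\le\tfrac12\|p(S)\|+\kappa\int_0^S\Delta\,dt
\end{equation}
for every trajectory $z:[0,S]\to X_\rho$ and every adjoint. There is $S_0$ such that every abnormal extremal in $X$ on $[0,S_0]$ has $\|p(t)\|\ge2\|p(0)\|$ at some time. Otherwise, after normalizing $\|p(0)\|=1$, a limit of longer and longer counterexamples would violate Assumption \ref{as:n}. On an interval of length $S=NS_0$, apply this doubling repeatedly until less than $S_0$ time units remain. At least $N$ doublings occur, so $\|p(S)\|\ge2^Ne^{-LS_0}\|p(0)\|$. Fix $N$ with $2^Ne^{-LS_0}\ge4$. If (\ref{obs}) failed for $\kappa=j$ and $\rho=1/j$ for every $j$, a limit of counterexamples would be an abnormal extremal in $X$ with $\|p(0)\|=1$ and $\|p(S)\|\le2$. This contradiction proves (\ref{obs}).

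Let $\Phi(t)$ be the transition matrix of $\dot e=f_x(z,v)e$ from time $t$ to time $S$, and let
\begin{equation*}
R:=\Big\{\int_0^S\Phi G(z)(\nu-\bar\nu)\,dt:\ \nu(t)\in\tilde U\Big\}.
\end{equation*}
This set is compact and convex. Its support function at $q$ is $\int_0^S\Delta\,dt$ for the adjoint $p=\Phi^Tq$. Hence (\ref{obs}) says that $\Phi(0)\B\subseteq\frac12\B+\kappa R$. We can therefore choose $\nu(\cdot)$ with
\begin{equation*}
\Big\|\Phi(0)(x_0-z(0))+\kappa r\int_0^S\Phi G(z)(\nu-\bar\nu)\,dt\Big\|\le r/2.
\end{equation*}
If $\kappa r\le1$, then $(a,au):=\bar\nu+\kappa r(\nu-\bar\nu)$ takes values in $\tilde U$. Let $\theta(t):=\int_0^ta$, and apply the input $u(t)$ at time $\theta(t)$. Then $|a-1|\le\kappa r/2$. By Gronwall's inequality, $e:=x\circ\theta-z$ satisfies $\|e\|\le C(r+\delta)$ on $[0,S]$. Taylor's formula then gives
\begin{equation*}
\dot e=f_x(z,v)e+\kappa rG(z)(\nu-\bar\nu)+O(r^2+\delta).
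\end{equation*}
Thus $\|e(S)\|\le r/2+C_1(r^2+\delta)\le\frac34r+C_1\delta$ for a constant $C_1$ and all small $r,\delta$.

Repeat this construction on the intervals $[kS,(k+1)S]$, measuring $x$ at the times $\theta(kS)$. On a final shorter interval, use $\bar\nu$. After decreasing $\rho$, induction gives $\|e(kS)\|\le(3/4)^kr+4C_1\delta$. The bounds on $e$ and $a-1$ on each interval now yield (\ref{orb}).
\end{pf}

\begin{theorem}\label{thm:ocs}
The pair $(\Sigma,\Sigma')$ is OCS in each of the following cases.
\begin{itemize}
\item[i)] For arbitrarily small $\eta$ there is an $\eta$-CGPS Lyapunov function in the sense of \cite[Definition 3.3]{YD21}, with $\underline\alpha,\bar\alpha,\sigma_1,\mu$ independent of $\eta$. Its interface takes values in $U$ whenever $v\in U'$ and the concrete and abstract states are within a fixed positive distance.
\item[ii)] Assumption \ref{as:c} holds.
\item[iii)] Assumption \ref{as:n} holds.
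\end{itemize}
\end{theorem}

\begin{pf}
In case i), the function satisfies $\underline\alpha(\|x-z\|)\le V\le\bar\alpha(\|x-z\|)$, and $\dot V\le-\mu V+\sigma_1(\eta)$ along the undisturbed closed loop. Hence $V\le e^{-\mu t}\bar\alpha(r)+\sigma_1(\eta)/\mu$, and the input stays in $U$ for small $r$ and $\eta$. Letting $\eta\to0$ in Lemma \ref{lem:cpt} gives the claim with $\theta(t)=t$ and $\beta(r,t)=\underline\alpha^{-1}(e^{-\mu t}\bar\alpha(r))$.

In case ii), steer $x_0$ to $z(0)$ in time $s\le\omega(r)$ and then apply the input of $z$. With $\theta(t)=t+s\min\{t,1\}$, the error is at most $Ms$ on $[0,1]$ and zero afterwards. Take $\beta(r,t)=M\omega(r)e^{1-t}$.

Case iii) is Lemma \ref{lem:orb} with $\delta=0$.
\end{pf}

\begin{remark}
Case i) is the situation of \cite[Section 4]{YD21}, where the interface is $v$ plus a linear feedback and $U'$ keeps a positive distance from the boundary of $U$. Cases ii) and iii) allow $U'=U$.
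\end{remark}

\subsection{Construction of symbolic models}

\begin{definition}\label{def:sim}
For a given $\eta>0$, we write $\Sigma'\preceq^{(\eps,\delta)}\Sigma$ if, for every ray $z$, the signal $Q_\eta(z(\cdot))$ is $(\eps,\delta)$-trackable from every $x_0$ with $\|x_0-Q_\eta(z(0))\|\le\eta$. The \emph{disturbance tolerance} $\delta^*(\eps)$ is the supremum of all $\delta$ for which this holds for some $\eta>0$, and is zero if there is no such $\delta$.
\end{definition}

\begin{remark}\label{rem:sim}
This is the relation of \cite[Definition 3.4]{YD21} with the state as output, and with $z(0)$ not restricted to the lattice. As in the proofs of \cite{YD21}, the input may react to the disturbance. All positive results extend to a Lipschitz output after multiplying $\eps$ by its Lipschitz constant. Evaluating the relation at $t=0$ shows that $\eta\le\eps$. It therefore implies that every ray $z$ is $(2\eps,\delta)$-trackable from $z(0)$.
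\end{remark}

The system $\Sigma'$ retains the continuous variable $z$, so we also consider finite models. A \emph{finite symbolic model} consists of parameters $\eta,T>0$, the state set $Q_\eta(X)$, a finite set of labels, and a partial map from state-label pairs to states. Each label is a curve $[0,T]\to\R^n$. The output of an infinite run with labels $z_0,z_1,\dots$ is
\begin{equation}\label{chain}
\zeta(kT+t):=z_k(t),\qquad0\le t<T,\quad k\ge0.
\end{equation}
The model is \emph{$\eps$-complete} if every ray $z$ is uniformly within $\eps$ of the output of a run from $Q_\eta(z(0))$. It is \emph{robustly $\eps$-sound} if, for some $\delta>0$, the output of every run from any state $q$ is $(\eps,\delta)$-trackable from every point of $q+\eta\B$.

\begin{definition}\label{def:shift}
Let $\eps>0$ and $\tau\neq0$. A trajectory $y$ is an \emph{$(\eps,\tau)$-shift} of a ray $z$, of \emph{length} $b$, if there is a clock $\theta$ such that
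\begin{equation*}
\|y(\theta(t))-z(t)\|<\eps,\quad|\theta(t)-t|\le|\tau|\quad\forall t\in[0,b],\qquad\theta(b)-b=\tau.
\end{equation*}
The ray is \emph{rigid} if, for some $\eps$ and $\tau$, it has no $(\eps,\tau)$-shift with $y(0)=z(0)$.
\end{definition}

A disturbance can imitate a clock that runs at the wrong rate. The next lemma makes this precise.

\begin{lemma}\label{lem:nec}
Let the ray $z$ be $(\eps,\delta)$-trackable from $z(0)$, with $0<\delta\le M/2$. Then, for all $\eps'>\eps$ and $\tau\ne0$, it has an $(\eps',\tau)$-shift of length $M|\tau|/\delta$ starting at $z(0)$.
\end{lemma}

\begin{pf}
Put $\lambda:=\operatorname{sgn}(\tau)\delta/M$ and fix $h>0$. Against the given strategy, use the disturbance
\begin{equation*}
w(t)=0\quad(t<h),\qquad w(t)=\lambda f(x(t-h),u(t-h))\quad(t\ge h).
\end{equation*}
Since the strategy is causal, this defines $w,u,x$ successively on the intervals $[kh,(k+1)h)$. We have $\|w\|_\infty\le\delta$, so $\|x(t)-z(t)\|\le\eps$ for all $t$. Moreover,
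\begin{equation*}
\Big\|x(t)-z(0)-(1+\lambda)\int_0^tf(x,u)\,ds\Big\|\le\delta h.
\end{equation*}
Let $h\to0$ and extract a limit as in Lemma \ref{lem:cpt}. The limit solves $\dot x=(1+\lambda)f(x,u)$, starts at $z(0)$ and stays within $\eps$ of $z$. It thus equals $y\circ\theta$ for a trajectory $y$ and the clock $\theta(t)=(1+\lambda)t$. The delay $\lambda t$ reaches $\tau$ at $t=M|\tau|/\delta$.
\end{pf}

\begin{theorem}\label{thm:main}
Suppose that $(\Sigma,\Sigma')$ is OCS. The following statements are equivalent.
\begin{itemize}
\item[i)] For every $\eps>0$ there are $\eta,\delta>0$ such that $\Sigma'\preceq^{(\eps,\delta)}\Sigma$.
\item[ii)] For every $\eps>0$ there is a finite symbolic model that is $\eps$-complete and robustly $\eps$-sound.
\item[iii)] No ray is rigid.
\end{itemize}
Each of i) and ii) implies iii) also without the OCS assumption.
\end{theorem}

\begin{pf}
Under i) or ii), for every $\eps$ there is $\delta>0$ such that each ray $z$ is $(2\eps,\delta)$-trackable from $z(0)$. Lemma \ref{lem:nec} gives iii).

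Assume iii). Fix $\gamma\in(0,1)$ with $(4M+5)\gamma\le\eps$, and choose $0<r_1\le\min\{r_0,\gamma\}$ with $\beta(r_1,0)\le\gamma$.

\emph{One cycle.} Let $\sigma=\pm1$. Each ray $z$ has an $(r_1,\sigma\gamma)$-shift starting at $z(0)$. The first inequality of Definition \ref{def:shift} is strict on a compact interval. Hence the same input and clock give such a shift for all rays near $z$, from all initial states near $z(0)$. By compactness of the set of rays, there are $r\in(0,\gamma]$ and $b_0$ such that, for both signs, every ray $z$ has such a shift of length $b\le b_0$ from every point of $z(0)+4r\B$.

The shift ends within $r_1$ of $z(b)$. Continue it by applying Definition \ref{def:ocs} to the ray $z(b+\cdot)$. Fix $T\ge b_0+4$ with $\beta(r_1,T-b_0)\le r$. The concatenated trajectory $y$ and clock $\theta$ satisfy
\begin{equation}\label{cycle}
\begin{gathered}
\|y(\theta(t))-z(t)\|\le\gamma,\qquad|\theta(t)-t|\le2\gamma,\qquad\forall t\in[0,T],\\
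\|y(\theta(T))-z(T)\|\le r,\qquad\sigma(\theta(T)-T)\ge0.
\end{gathered}
\end{equation}
The last inequality holds because the continuation changes the delay $\sigma\gamma$ by at most $\gamma$. Put $\delta:=re^{-L(T+2)}/(T+2)$. If the input of $y$ is applied and $\|w\|_\infty\le\delta$, Gronwall's inequality keeps the state within $r$ of $y$ on $[0,\theta(T)]$.

\emph{Concatenation.} Let $z_0,z_1,\dots$ be rays with $\|z_k(T)-z_{k+1}(0)\|\le2r$, and define $\zeta$ by (\ref{chain}). We claim that $\zeta$ is $((4M+4)\gamma,\delta)$-trackable from every point of $z_0(0)+4r\B$.

Suppose that cycle $k$ starts at time $t_k=kT+d_k$, with $|d_k|\le2\gamma$ and $\|x(t_k)-z_k(0)\|\le4r$. This holds for $k=0$ with $d_0=0$. Choose $\sigma$ with $\sigma d_k\le0$, and apply the input from (\ref{cycle}) for $z_k$ and $x(t_k)$ until $t_{k+1}:=t_k+\theta(T)$. By the choice of sign, $|d_{k+1}|\le2\gamma$. Also $\|x(t_{k+1})-z_{k+1}(0)\|\le r+r+2r$. The induction continues and defines a strategy.

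Every time in cycle $k$ has the form $t=t_k+\theta(s)$ with $s\in[0,T)$. Then $|t-(kT+s)|\le4\gamma<T$ and $\|x(t)-\zeta(kT+s)\|\le\gamma+r$. Between $t$ and $kT+s$, the signal $\zeta$ has at most one jump, of size at most $2r$, and is otherwise $M$-Lipschitz. Hence $\|x(t)-\zeta(t)\|\le\gamma+3r+4M\gamma$, which proves the claim.

\emph{The models.} Let $\eta:=r/2$. Applying the claim to $z_k=z(kT+\cdot)$ and adding the quantization error proves i).

For ii), choose finitely many rays whose restrictions to $[0,T]$ form an $\eta$-net, in the supremum norm, of all such restrictions. These are the labels. Enable a label $\hat z$ at the state $q$ if $\|q-\hat z(0)\|\le3\eta$, and let it lead to $Q_\eta(\hat z(T))$. Along a run, the jumps and the initial error are at most $4\eta=2r$, so the claim gives soundness. Given a ray $z$, choose a label $z_k$ within $\eta$ of $z(kT+\cdot)$ for each $k$. Then $\|Q_\eta(z(0))-z_0(0)\|\le2\eta$ and $\|Q_\eta(z_k(T))-z_{k+1}(0)\|\le3\eta$. These labels form a run, which gives completeness.
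\end{pf}

For locally controllable systems, the criterion becomes a question of optimal control. An \emph{$\eps$-shortcut} of a ray $z$ is a trajectory $y$ with a clock $\theta$ such that, for some $b>0$,
\begin{equation*}
y(0)=z(0),\quad y(\theta(b))=z(b),\quad\theta(b)<b,\quad\|y(\theta(t))-z(t)\|<\eps\ \ \forall t\in[0,b].
\end{equation*}
Call the ray \emph{locally time-optimal} if, for some $\eps>0$, it has no $\eps$-shortcut.

\begin{corollary}\label{cor}
Under Assumption \ref{as:c}, statements i)--iii) of Theorem \ref{thm:main} hold if and only if no ray is locally time-optimal.
\end{corollary}

\begin{pf}
By Theorem \ref{thm:ocs}, it suffices to compare the condition with iii). A small gap $d$ between two pieces of trajectory near $X$ can be bridged in time at most $\omega(d)$. Adding a short ramp of that height to the clock accounts for the bridge. This raises the delay by at most $\omega(d)$ and the error by at most $M\omega(d)$.

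If $z$ is not rigid, take a $(d,-1)$-shift from $z(0)$ and bridge its end point to $z(b)$. For small $d$ this is an $\eps$-shortcut, so $z$ is not locally time-optimal.

Conversely, suppose that no ray is locally time-optimal. We have $0\in f(x,U)$ for $x\in X$. Otherwise some linear function would increase at a positive rate along all trajectories near $x$, contradicting Assumption \ref{as:c}. Rays can thus be run at half speed, which gives shifts for all $\tau>0$.

Let $\tau<0$, and take $d\le\rho$ with $\omega(d)\le|\tau|$ and $d+M\omega(d)\le\eps$. Each ray has a $d$-shortcut. Bridging both ends turns it into a $d$-shortcut of every sufficiently close ray, saving at least half as much time. By compactness, all rays have $d$-shortcuts saving a common positive amount. Concatenating them along a given ray $z$ yields a trajectory $y$, with error less than $d$, whose delay equals $2\tau$ at some time $b$. Let $b'$ be the last zero of the delay before $b$. Follow $z$ until $b'$, bridge to $y(\theta(b'))$, and continue along $y$. The new delay never exceeds $|\tau|$ and ends at or below $\tau$. Stopping when it first equals $\tau$ gives an $(\eps,\tau)$-shift from $z(0)$.
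\end{pf}

We turn to the size of the tolerable disturbance. For $\tau>0$, let $\cT(\eps,\tau)\in[0,\infty]$ be the infimum of all $b$ such that every ray has both an $(\eps,\tau)$-shift and an $(\eps,-\tau)$-shift of length at most $b$. These shifts need not start at $z(0)$.

\begin{theorem}\label{thm:rate}
Suppose Assumption \ref{as:n} holds. There is $K_0$ such that, for each $K\ge K_0$, there are $C,\eps_0>0$ with the following property. For $0<\eps\le\eps_0$, put
\begin{equation*}
\Gamma(\eps):=\frac{\eps}{1+\cT(\eps,K\eps)}.
\end{equation*}
\begin{itemize}
\item[i)] If $0<\delta\le\Gamma(\eps)/C$, then $\Sigma'\preceq^{(C\eps,\delta)}\Sigma$ for every $\eta\le\eps/2$.
\item[ii)] If $0<\delta\le\eps$ and $\Sigma'\preceq^{(\eps/3,\delta)}\Sigma$ for some $\eta>0$, then $\delta\le C\,\Gamma(\eps)$.
\end{itemize}
\end{theorem}

\begin{pf}
Write $\cT=\cT(\eps,K\eps)$. In case ii), Remark \ref{rem:sim} and Lemma \ref{lem:nec} give $\cT\le MK\eps/\delta$. Hence $\delta(1+\cT)\le(1+MK)\eps$.

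For i), take $\rho,\mu,C_0$ from Lemma \ref{lem:orb}. Fix $T_0\ge1$ with $4C_0^2e^{-\mu T_0}\le\frac12$, and put $K_0:=7C_0^2+T_0$. Let $4C_0\eps\le\rho$, $K\eps\le1$ and $0<\delta\le\Gamma(\eps)/(2C_0)$. In particular $\cT<\infty$.

Given a ray $z$, we again work in cycles. Cycle $k$ starts at a time $t_k$ and at a position $s_k$ along the ray, with
\begin{equation}\label{inv}
\|x(t_k)-z(s_k)\|\le\eps,\qquad|d_k|\le2K\eps,\qquad d_k:=t_k-s_k.
\end{equation}
This holds for $t_0=s_0=0$ because $2\eta\le\eps$. Choose $\sigma=\pm1$ with $\sigma d_k\le0$, and an $(\eps,\sigma K\eps)$-shift $y$ of $z(s_k+\cdot)$ of length $b\le\cT+1$. The trajectory $y$ lies in $X_\rho$, starts within $2\eps$ of $x(t_k)$, and lasts at most $\cT+2$ time units.

First follow $y$ with the strategy of Lemma \ref{lem:orb}. The error relative to $y$ is at most $3C_0\eps$. The additional delay is at most $C_0(2\eps+\delta(\cT+2))\le3C_0\eps$ in absolute value. The state ends within $4C_0\eps$ of $z(s_k+b)$.

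Then follow $z$ on $[s_k+b,s_{k+1}]$, where $s_{k+1}:=s_k+b+T_0$, again by Lemma \ref{lem:orb}. The error is at most $5C_0^2\eps$ throughout, and at most $4C_0^2e^{-\mu T_0}\eps+C_0\delta\le\eps$ at the end. The additional delay is at most $(4C_0^2+T_0)\eps$ in absolute value.

It follows that $|d_{k+1}-d_k-\sigma K\eps|\le K_0\eps\le K\eps$. Thus $0\le\sigma(d_{k+1}-d_k)\le2K\eps$, and (\ref{inv}) holds for $k+1$. Since $s_{k+1}\ge s_k+1$, the cycles cover all times. During a cycle, the total delay is at most $4K\eps$ in absolute value. Therefore $\|x(t)-Q_\eta(z(t))\|\le(5C_0^2+4MK+1)\eps$ for all $t\ge0$.
\end{pf}

\begin{remark}
Theorem \ref{thm:rate} gives $\min\{\eps,\delta^*(\eps/3)\}\le C\,\Gamma(\eps)\le C^2\delta^*(C\eps)$. In particular, $\Gamma(\eps)\asymp\eps^k$ with $k>1$ implies $\delta^*(\eps)\asymp\eps^k$. The upper bound applies to every causal controller. The lattice parameter $\eta$ can always be taken proportional to the precision, however small the disturbance tolerance is.
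\end{remark}

\section{Fully actuated nonlinear systems}

We now estimate the tolerance for a class in which it is governed by a classical second-order test.

\begin{assumption}\label{as:f}
We have $m=n$ and $U'=U=\B$. Near $X$, the fields $f_0,g$ are smooth, $g$ is invertible, and $\|g^{-1}f_0\|<1$.
\end{assumption}

Then $H(x,p)=p^Tf_0+\|g^Tp\|>0$ for $p\neq0$, so Assumption \ref{as:n} holds. Let $F(x,\cdot)$ be the gauge of the ellipsoid $f(x,\B)$. This is the Finsler metric of Zermelo navigation \cite{BRS04}, and trajectories near $X$ are the absolutely continuous curves with $F(y,\dot y)\le1$. The functions $\Lambda(x,\xi):=F(x,\xi)^2/2$ and $\cH:=H^2/2$ are Legendre transforms of each other. Both have locally Lipschitz gradients. Where their second argument is nonzero, they are smooth and have a positive definite Hessian in that argument.

A \emph{geodesic} is the first component of a solution of $\dot z=\cH_p$, $\dot p=-\cH_x$ with $\cH=\frac12$. Let $(Y,Z)$ be the matrix solution of the linearized equations with $Y(0)=0$ and $Z(0)=I$. A \emph{conjugate point} is a time $t>0$ at which $Y(t)$ is singular. We use Jacobi's theorem \cite{GF63}: if there is a conjugate point in $(0,b)$, then the second variation of $\int_0^b\Lambda(z,\dot z)\,dt$ with fixed end points takes a negative value.

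\begin{theorem}\label{thm:conj}
Suppose Assumption \ref{as:f} holds. For all small $\eps>0$:
\begin{itemize}
\item[i)] if every geodesic ray has a conjugate point, then $\delta^*(\eps)\ge c\eps^2$;
\item[ii)] if a geodesic ray exists, then $\delta^*(\eps)\le C\eps^2$;
\item[iii)] if some geodesic ray has no conjugate point, then $\delta^*(\eps)\le C\eps^3$.
\end{itemize}
\end{theorem}

\begin{pf}
\emph{Item i).} There is $T$ such that the second variation of $\cE(z):=\int_0^T\Lambda(z,\dot z)\,dt$ takes a negative value at every geodesic $z:[0,T]\to X$. Otherwise a subsequence of longer and longer counterexamples would converge, locally in $C^1$, to a geodesic ray with nonnegative second variation on every interval. This would contradict Jacobi's theorem.

Let $\phi$ range over Lipschitz functions on $[0,T]$ vanishing at both ends, with norm $\|\phi\|_*:=\|\phi\|_\infty+\|\dot\phi\|_\infty$. We claim that, for some $c>0$, all small $\eps$ and every ray $z$, there is $\phi$ with
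\begin{equation}\label{gain}
\|\phi\|_*\le\eps,\qquad\cE(z+\phi)\le T/2-c\eps^2.
\end{equation}
Suppose not. Since $\cE\le T/2$ on rays, there are rays $z_j$ and numbers $\eps_j\to0$ such that
\begin{equation}\label{contra}
\cE(z_j+\eps_j\phi)>T/2-\eps_j^2/j\ge\cE(z_j)-\eps_j^2/j\qquad\text{whenever }\|\phi\|_*\le1.
\end{equation}
Taking $\phi=0$ gives $\cE(z_j)\to T/2$. Using $\pm\phi$ and the Lipschitz continuity of $\nabla\Lambda$ gives $|\cE'(z_j)\phi|\le C\eps_j\|\phi\|_*$. With $p_j:=\Lambda_\xi(z_j,\dot z_j)$, we have
\begin{equation*}
\cE'(z_j)\phi=\int_0^T\Big(p_j(t)-\int_0^t\Lambda_x(z_j,\dot z_j)\,ds\Big)^T\dot\phi(t)\,dt.
\end{equation*}
Here $\dot\phi$ is an arbitrary bounded function with zero mean. By duality, the expression in parentheses is within $C\eps_j$ of a constant in $L^1$. The $p_j$ are uniformly bounded and the inner integrals are uniformly Lipschitz. Along a subsequence, therefore, $p_j$ converges almost everywhere and $z_j\to z$ uniformly. Then $\dot z_j=\cH_p(z_j,p_j)$ converges boundedly almost everywhere, necessarily to $\dot z$.

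In the limit, $\cE(z)=T/2$, so $F(z,\dot z)=1$ almost everywhere. Also $\cE'(z)=0$. Thus $z$ is a geodesic in $X$, and there is $\phi$ with $\|\phi\|_*=1$ and $\cE''(z)(\phi,\phi)<0$. The second difference quotients of $\Lambda$ are bounded, and $\Lambda$ is smooth near $(z(t),\dot z(t))$. Dominated convergence gives
\begin{equation*}
\eps_j^{-2}\big(\cE(z_j+\eps_j\phi)+\cE(z_j-\eps_j\phi)-2\cE(z_j)\big)\to\cE''(z)(\phi,\phi)<0.
\end{equation*}
By (\ref{contra}), the left side exceeds $-2/j$. This contradiction proves (\ref{gain}).

Apply (\ref{gain}) on each interval $[kT,(k+1)T]$ of a ray $z$, and call the resulting curve $\tilde z$. It satisfies $\|\tilde z(t)-z(t)\|<\eps$. Define a clock by $\dot\theta=\frac12+\Lambda(\tilde z,\dot{\tilde z})$. Since $\dot\theta\ge F(\tilde z,\dot{\tilde z})$, the curve $\tilde z\circ\theta^{-1}$ is a trajectory. The delay decreases by at least $c\eps^2$ over each interval. As $\dot\theta\le1+C\eps$, it never exceeds $CT\eps$. For $K\ge\max\{K_0,CT\}$, stopping when the delay first equals $-K\eps$ gives an $(\eps,-K\eps)$-shift of length $O(1/\eps)$. Running $z$ at half speed gives an $(\eps,K\eps)$-shift of length $K\eps$. Hence $\Gamma(\eps)\ge c\eps^2$, and Theorem \ref{thm:rate} proves i).

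\emph{Items ii) and iii).} Let $(z,p)$ define a geodesic ray. Since $H(z,p)=1$, the norm of $p$ lies between two positive constants. For a bounded, differentiable, symmetric matrix function $P$ on $[1,\infty)$, put $e:=x-z(t)$ and
\begin{equation*}
W(t,x):=p^Te+\tfrac12e^TPe,\qquad\mathcal R(P):=\dot P+\cH_{xx}+\cH_{xp}P+P\cH_{px}+P\cH_{pp}P,
\end{equation*}
with the derivatives of $\cH$ evaluated at $(z,p)$. Taylor's formula, Hamilton's equations and $p^T\dot z=1$ give
\begin{equation*}
W_t+\cH(x,W_x)+\tfrac12=\tfrac12e^T\mathcal R(P)e+O(\|e\|^3),
\end{equation*}
uniformly in $t$. For every $u\in U$ we have $W_x^Tf(x,u)\le H(x,W_x)\le\cH(x,W_x)+\frac12$. Under the disturbance $w=-\delta p/\|p\|$, every solution with small $e$ therefore satisfies
\begin{equation}\label{dW}
\frac{d}{dt}W(t,x(t))\le\tfrac12e^T\mathcal R(P)e+C\|e\|^3-c\delta.
\end{equation}
If $\Sigma'\preceq^{(\eps,\delta)}\Sigma$, some such solution has $\|e(t)\|\le2\eps$ for all $t$, and $W$ is bounded along it. With $P=0$, (\ref{dW}) forces $\delta\le C\eps^2$. This is ii).

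For iii), it suffices to find a bounded $P$ with $\mathcal R(P)=0$. We use the Riccati comparison argument of Green \cite{Gre58}. In the absence of conjugate points, $P=ZY^{-1}$ is a symmetric solution on $(0,\infty)$. The coefficients are bounded and $\cH_{pp}$ is uniformly positive definite, so $\dot P\preceq-2cP^2+CI$. For a unit vector $a$, the function $\psi=a^TPa$ thus satisfies $\dot\psi\le-c\psi^2$ whenever $|\psi|\ge\psi_0:=\sqrt{C/c}$. If $\psi(t)\le-\psi_0$, then $\psi$ diverges in finite time, which is impossible. If $\psi(t)>\psi_0$, then $\psi>\psi_0$ on $(0,t]$, and integrating $\frac{d}{dt}(1/\psi)\ge c$ gives $\psi(t)\le1/(ct)$. Hence $P$ is bounded on $[1,\infty)$, and (\ref{dW}) forces $\delta\le C\eps^3$.
\end{pf}

\section{Examples}

In all examples $U'=U$. The first two are planar systems written in polar coordinates $(r,\varphi)$, with $X=\{1\le r\le3\}$.

\subsection{Example 1}

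Consider a vehicle carried by a vortex, which controls only its radial motion:
\begin{equation*}
\dot r=u,\qquad\dot\varphi=\Omega(r):=2+(r-2)^k,\qquad|u|\le1,\quad k\ge2\text{ an integer}.
\end{equation*}
The system is underactuated and cannot stop. Along an abnormal extremal, $p_\varphi$ is constant and $p_\varphi\Omega(r)+|p_r|=0$. Hence $p_r$ never vanishes, $u$ is identically $1$ or $-1$, and the extremal leaves $X$. So Assumption \ref{as:n} holds.

For any $(\eps,\tau)$-shift of the circular ray $r\equiv2$, with radial component $\tilde r$, comparison of the angles gives
\begin{equation}\label{angle}
\Big|2\tau+\int_0^{b+\tau}(\tilde r-2)^k\,dt\Big|\le C\eps.
\end{equation}
If $k$ is even, this forces $\tau\le C\eps$. The ray is then rigid, and $\delta^*(\eps)=0$ for small $\eps$ by Theorem \ref{thm:main}.

Let $k$ be odd. For large $K$, (\ref{angle}) gives $\cT(\eps,K\eps)\ge c\eps^{1-k}$. For the reverse bound, take any ray $(r,\varphi)$ and consider
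\begin{equation}\label{bend}
(r+\eps\chi(r),\varphi)\qquad\text{with the clock}\qquad\dot\theta=\frac{\Omega(r)}{\Omega(r+\eps\chi(r))}.
\end{equation}
This defines a trajectory if $|1+\eps\chi'(r)|\le\dot\theta$. Recall that $(s+d)^k-s^k\ge2(d/2)^k$ for $d\ge0$. For $\chi=-\frac12$ we thus have $\dot\theta\ge1+c\eps^k$. Next let $A$ bound $|\Omega'/\Omega|$ near $X$, and take $\chi=\frac12e^{-Ar}$. Then $1+\eps\chi'=1-A\eps\chi\le\dot\theta\le1-c\eps^k$. Both choices give shifts with monotone delay, so $\cT(\eps,K\eps)\asymp\eps^{1-k}$. Theorem \ref{thm:rate} yields
\begin{equation*}
\delta^*(\eps)\asymp\eps^k\qquad\text{for every odd }k\ge3.
\end{equation*}

\subsection{Example 2}

The system $\dot r=u_1$, $\dot\varphi=\Omega(r)u_2$, $\|u\|\le1$, with smooth $\Omega>0$, satisfies Assumption \ref{as:f}. Its metric is $dr^2+\Omega^{-2}d\varphi^2$.

For $\Omega=1/\cos(r-2)$, the workspace is a band around the equator of the unit sphere. The equator is a geodesic ray, and every geodesic ray has a conjugate point at time $\pi$. Theorem \ref{thm:conj} gives $\delta^*(\eps)\asymp\eps^2$.

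For $\Omega=2+(r-2)^3$, the circle $r=2$ is a geodesic along which the curvature vanishes. It has no conjugate point, so $\delta^*(\eps)\le C\eps^3$. On the other hand, the curve in (\ref{bend}) with $\chi=\frac12e^{-Ar}$ multiplies both input components of the ray by positive factors at most $1-c\eps^3$. It can therefore be run with the clock $(1-c\eps^3)t$. Positive delays are obtained by slowing down, and Theorem \ref{thm:rate} gives $\delta^*(\eps)\asymp\eps^3$. Both exponents in Theorem \ref{thm:conj} are thus attained.

\subsection{Example 3}

Consider the unicycle $\dot x=(u_1\cos x_3,u_1\sin x_3,u_2)$ with $U=[-1,1]^2$. Let $X\subset\R^3$ be any nonempty compact set, where the heading is not reduced modulo $2\pi$. Assumption \ref{as:c} holds.

Suppose that a ray $z$ with input $v$ is locally time-optimal. Apply the maximum principle \cite{AS04} on $[0,b]$, normalize $\|p(0)\|=1$, and let $b\to\infty$ along a subsequence. This gives a nonzero adjoint for which $p^Tf(z,v)=H(z,p)$ is constant. Here $p_1,p_2$ are constant and $H=|\psi|+|p_3|$, with $\psi:=p_1\cos z_3+p_2\sin z_3$. The bounded function $p_1z_1+p_2z_2$ has derivative $|\psi|$. Since $\psi$ is Lipschitz, $\psi\to0$.

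If $H>0$, then $p_3$ eventually has a fixed sign, so $v_2$ is eventually $1$ or $-1$ and $z_3$ is unbounded. If $H=0$, then $\psi\equiv p_3\equiv0$ and $(p_1,p_2)\ne0$, and the equations $\dot\psi=\dot p_3=0$ force $v=0$. A ray at rest is not locally time-optimal, so both cases are impossible. By Corollary \ref{cor}, the unicycle has finite, robustly sound and complete symbolic models of every precision, with no input margin.

\section{Conclusion}

For orbitally controlled stable, time-invariant control-affine systems on a compact workspace, rigid rays are the only obstruction to robust approximate simulation at every precision, even when the abstraction uses the whole input set. In the absence of bounded abnormal extremals, the time needed to gain or lose a small delay determines the order of the disturbance tolerance. The controllers constructed here use preview of the abstract trajectory, and their constants come from compactness arguments. Memoryless interfaces with the same tolerance, and computable constants, remain to be found.

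\end{document}
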